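# A Time-Uniform Generalization Bound for a Shallow Transformer Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a **true-loss bound that holds at every iteration** of gradient descent on the shallow Transformer of Mwigo & Dasgupta, with *no bounded-drift assumption*. All weights are trained on the logistic loss with a constant step size, and the value and output weights provably diverge. The proof has three parts: (a) we define a class of Transformers whose attention matrix is unrestricted; (b) we give a **width-independent bound on its covering number**; and (c) we show that gradient descent **keeps a normalized margin forever**. If the initial features separate the $N$ training examples with normalized margin $\mu$, the true loss after $t$ steps is $\widetilde O\big(1/(\mu^2t)+(d/\mu^2+d^2)/N\big)$ for unit-norm tokens of dimension $d$. The bound does not grow with the width or the training time, even logarithmically. The required width is polynomial in $d$ and $1/\mu$, and polylogarithmic in $N$ and the sequence length.

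## 1 Introduction

Transformers are often trained long after they fit their data. Norm-based bounds say little about this stage, because they deteriorate as the weights grow. Optimization-aware bounds predict the true loss before training starts, but usually keep the weights near their initialization.

Mwigo & Dasgupta give a bound of the second kind for a one-layer Transformer. It requires bounded parameter drift and a model dimension $d_m\ge\widetilde\Omega(N^3)$. Its capacity factor $\sqrt{P/N}$ involves the Frobenius norms of the initial weights, and is of order at least $d_m^2/\sqrt N$. They leave the removal of bounded drift as an open problem.

For the cross-entropy loss this problem cannot be avoided, since the training loss tends to zero only if the weights diverge. The usual tool for diverging weights is monotonicity of the normalized margin, and it meets two obstacles here. Softmax attention is not homogeneous. In addition, a discrete step across a ReLU kink can increase the loss, however small the step is.

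We overcome both obstacles. Our capacity bound allows arbitrary attention weights, so the margin needs to be normalized only by the value and output weights. An initial phase of training produces such a margin. We then group the later steps into epochs and show that the total margin lost at kinks, over infinite time, is at most a constant factor.

*Our main result (Theorem 7) is a true-loss bound of order $\widetilde O(1/t+1/N)$ for separable binary classification. It holds for all iterates at once, does not grow with the width, and assumes nothing about the training trajectory.*

## 2 Related Work

**Generalization bounds for Transformers.** Edelman et al. (2022) and Trauger & Tewari (2024) bound the generalization gap through weight norms. Li et al. (2026) obtain fast rates for empirical risk minimizers. Yang et al. (2026) and Dooley et al. (2026) bound VC dimensions, which allow large weights but grow with the number of parameters. Our cover of the attention layer uses the classical counting of sign patterns, as Yang et al. do for hard attention.

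**Optimization-aware bounds.** Wu et al. (2023) prove the convergence theorem used by Mwigo & Dasgupta. Deora et al. (2024) obtain $\widetilde O(1/N)$ bounds for a multi-head attention model under tangent-kernel separability, after $\Theta(N)$ steps. Arda et al. (2026) bound the training loss of projected gradient descent near initialization. Our first phase follows the comparator and perceptron arguments of Ji & Telgarsky (2020) and Telgarsky (2022).

**Training dynamics beyond the lazy regime.** Lyu & Li (2020) prove margin monotonicity for homogeneous networks under gradient flow, and under gradient descent when the network is smooth. Our potential adapts their multi-homogeneous margin. Cai et al. (2025) treat nearly homogeneous networks, and note that softmax attention is not covered. Schechtman & Schreuder (2025) analyze discrete training of ReLU networks, assuming that the normalized margin stays bounded away from zero. Chzhen & Schechtman (2026) obtain rates for subgradient descent by assembling descent inequalities across strata, and our partition of an epoch is related in spirit.

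**Positioning of the present work.** The closest result in method is that of Telgarsky (2022). For *gradient flow* on a two-layer ReLU network, he passes a kernel margin to the monotonicity argument and obtains a test-error bound for all later times. We take this two-phase plan from him and carry it out for *constant-step gradient descent* with *trained softmax attention*. We know of no earlier true-loss bound in this setting that is uniform in both time and width.

## 3 Preliminaries

The norm $\|\cdot\|$ is Euclidean or Frobenius. The symbols $C$ and $\lesssim$ involve absolute constants only. A large absolute constant $C_0$ is chosen last, and no other constant depends on it.

### 3.1 Problem Setup

#### 3.1.1 Training Examples

The sample $S=\{(X_n,y_n)\}_{n=1}^N$ is drawn i.i.d. from $\mathcal D$, with $y\in\{\pm1\}$. An input $X\in\mathbb R^{d_s\times d}$ has rows $x_i$ with $\|x_i\|\le R$, where $R\ge1$.

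#### 3.1.2 Model

The model is that of Wu et al. (2023) and Mwigo & Dasgupta. Write $m=d_m$, $w=w_O\in\mathbb R^m$, $V=W_V$ with rows $v_j$, and $U=(W_Q,W_K)$. All three matrices are $m\times d$. With $\theta=(w,V,U)$ and $\sigma$ the ReLU,

$$A=\frac{W_K^\top W_Q}{\sqrt m},\qquad z_i(X;A)=X^\top\operatorname{softmax}(XAx_i),$$

$$\phi_\theta(X)=\frac1{d_s}\sum_{i=1}^{d_s}\sigma\big(Vz_i(X;A)\big),\qquad f_\theta(X)=w^\top\phi_\theta(X).$$

The vector $z_i$ is the mean of the tokens under the attention weights. Its first and second derivatives in $Ax_i$ are their covariance and third central moment. Hence

$$\|z_i\|\le R,\qquad \|D_Uz_i\|_{\rm op}\le \frac{R^3\|U\|}{\sqrt m},\qquad \|D_U^2z_i\|_{\rm op}\lesssim R^5(1+\|U\|^2).\tag{1}$$

#### 3.1.3 Initialization

We use LeCun initialization. The entries of $V^0$ and $U^0$ are $\mathcal N(0,1/d)$, those of $w^0$ are $\mathcal N(0,1/m)$, and all are independent.

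#### 3.1.4 Empirical Loss

Let $\ell(u)=\log(1+e^{-u})$, $u_n(\theta)=y_nf_\theta(X_n)$ and $\mathcal L_S(f_\theta)=\frac1N\sum_n\ell(u_n(\theta))$. Gradient descent with step size $\eta$, using $\sigma'(0)=0$, can be written as

$$\theta^{t+1}=\theta^t+h_tg^t,\qquad h_t=\frac\eta N\sum_n|\ell'(u_n(\theta^t))|,\qquad g^t=\sum_np_n^t\nabla u_n(\theta^t),$$

where $p^t$ is the probability vector proportional to $|\ell'(u_n(\theta^t))|$. We also use the smoothed margin

$$q(\theta)=-1-\log\sum_ne^{-u_n(\theta)}\ \le\ \min_nu_n(\theta)-1.$$

#### 3.1.5 True Loss

We bound

$$\mathcal L_{\mathcal D}(f)=\mathbb P_{(X,y)\sim\mathcal D}\big(yf(X)<1\big).$$

This dominates the classification error. If the output is clipped to $[-1,1]$, every 1-Lipschitz loss that vanishes at the correct label has expectation at most $2\mathcal L_{\mathcal D}(f)$.

### 3.2 Rademacher complexity

For independent uniform signs $\varsigma_n$, let

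$$\mathcal R_k(\mathcal F)=\sup_{X_1,\dots,X_k}\frac1k\,\mathbb E\sup_{f\in\mathcal F}\sum_{n=1}^k\varsigma_nf(X_n).$$

If $\mathcal F$ shatters $k$ inputs at scale $\varepsilon$, then $\mathcal R_k(\mathcal F)\ge\varepsilon$. A bound $\mathcal R_k\le3B/\sqrt k$ for all $k$ therefore bounds the fat-shattering dimension by $\operatorname{fat}_\varepsilon(\mathcal F)\le9B^2/\varepsilon^2$. This route to fast rates is due to Srebro et al. (2010).

### 3.3 Covering number bound

Let $\mathcal N_\infty(\mathcal F,\varepsilon,n)$ be the largest sup-norm covering number of $\mathcal F$ on $n$ inputs. We use two classical results (Anthony & Bartlett, 1999, Chapters 12 and 13).

First, if $\mathcal F$ takes values in $[-2B,2B]$ with $B\ge1$, then

$$\log\mathcal N_\infty(\mathcal F,\tfrac14,n)\lesssim\big(1+\operatorname{fat}_{1/16}(\mathcal F)\big)\log^2(2nB).\tag{2}$$

Second, apply the relative-deviation margin bound to the functions $yf(X)-2$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

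$$\mathbb P\big(yf(X)<2\big)\le\frac2N\#\{n:y_nf(X_n)<3\}+\frac CN\log\frac{4\,\mathcal N_\infty(\mathcal F,\frac12,2N)}\delta.\tag{3}$$

## 4 Results

Fix $\delta\in(0,1/2)$. With $C_1\ge1$ the absolute constant required by Lemma 1, set

$$\Lambda=\log(2Nd_sm/\delta),\qquad \xi=C_1R\sqrt{\log(2/\delta)},\qquad\zeta=2\xi+\log N.$$

### 4.1 Defining a class of Transformer models with unrestricted attention

Let $H_0(z)=(w^0)^\top\sigma(V^0z)$. The following lemma is proved in Appendix A.

**Lemma 1.** *If $m\ge C_0d^3\Lambda^4$, then with probability at least $1-\delta$:*

*(a) $\|w^0\|\le2$, $\ \|V^0\|,\|U^0\|\le2\sqrt m$, and $\|V^0\|_{\rm op}\le3\sqrt{m/d}$.*

*(b) $|H_0(z)|\le\xi$ for $\|z\|\le R$, and $H_0$ is $(\xi\sqrt d/R)$-Lipschitz.*

*(c) $\big\|\sum_jw_j^0\mathbf 1\{v_j^\top z>0\}v_j\big\|\lesssim\sqrt d\,\Lambda^{3/2}$ for all $z$ and all $V$ with $\|V-V^0\|\le m^{-1/2}$.*

We work on this event. For $B\ge\xi\sqrt d$, let $\mathcal F_B$ consist of the functions

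$$X\mapsto\frac1{d_s}\sum_i(\beta H_0+H)\big(z_i(X;A)\big).$$

Here $A\in\mathbb R^{d\times d}$ is **arbitrary**, $\beta\in[0,1]$, and $H(z)=\sum_jc_j\sigma(v_j^\top z)$ is any finite sum with $R\sum_j|c_j|\|v_j\|\le B$. The head $\beta H_0+H$ is $(2B/R)$-Lipschitz and vanishes at zero.

### 4.2 Upper bounding the covering number

A softmax is determined, up to a small error, by the score differences that lie in a bounded range. This lets us cover an unbounded set of attention matrices.

**Lemma 2.** *For every $n\ge1$,*

$$\log\mathcal N_\infty(\mathcal F_B,\tfrac12,n)\lesssim B^2\log^2(2nB)+d^2\log(2nd_sB).$$

*Proof.* Fix $n$ inputs. Put $\varepsilon=1/(48B)$ and $r=\lceil\varepsilon^{-1}\log(d_s/\varepsilon)\rceil$. For each input, each triple of positions $i,k,l$ and each $j\in\{0,\dots,r\}$, record whether

$$(x_l-x_k)^\top Ax_i\ge j\varepsilon.$$

These are $p=nd_s^3(r+1)$ affine inequalities in $A$. By Sauer's lemma they have at most $(p+1)^{d^2+1}$ patterns.

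Let $A$ and $A'$ have the same pattern. Fix an input and a query $i$, and let $l$ be a position of highest score under $A$. Let $o_k=\exp(-(x_l-x_k)^\top Ax_i)$, and define $o'_k$ from $A'$ with the same $l$. For each $k$, either $|o_k-o'_k|\le2\varepsilon o_k$ or both numbers are at most $\varepsilon/d_s$. Since $o_l=1$, we get $\|o-o'\|_1\le3\varepsilon\|o\|_1$.

The two softmax vectors therefore differ by at most $6\varepsilon$ in $\ell_1$, and the vectors $z_i$ by at most $6\varepsilon R$. Replacing $A$ by a fixed representative of its pattern changes each output by at most $12\varepsilon B=1/4$.

For fixed $A$, take the supremum separately for each position $i$. The term $\beta H_0$ contributes at most $B/\sqrt k$ to $\mathcal R_k$. By homogeneity and the contraction inequality, $H$ contributes at most $2B/\sqrt k$. Section 3.2 and (2) give a $\frac14$-cover of logarithmic size $CB^2\log^2(2nB)$. The union of these covers over all representatives proves the claim. $\square$

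### 4.3 Upper bounding the empirical loss

Our only assumption on the labels is that the initial features separate them. These features have norm at most $3R\sqrt{m/d}$, which sets the normalization.

**Assumption 3.** *There are $\mu\in(0,1]$ and a unit vector $\psi\in\mathbb R^m$ such that*

$$y_n\psi^\top\phi_{\theta^0}(X_n)\ge\kappa:=\mu R\sqrt{m/d}\qquad\text{for all }n.$$

Put $\gamma=\mu/\sqrt d$, so that $\kappa=\gamma R\sqrt m$. Throughout this subsection we suppose that Assumption 3 holds and that

$$m\ge C_0(R/\gamma)^6\Lambda^4,\qquad 0<\eta\le\frac d{200R^2m}.\tag{4}$$

Define $a_*=\gamma/(100R^2)$ and $q_*=\kappa a_*$. Then (4) gives

$$q_*\gtrsim\sqrt{C_0}\,R^2\Lambda^2/\gamma,\qquad q_*\gtrsim C_0^{1/3}m^{1/6}.\tag{5}$$

Let $T_t=\eta\kappa^2t$ and $\lambda_t=2\xi+\log(1+T_t)$. The first phase ends at the last time $t_1$ with $5\lambda_{t_1}\le q_*$.

**Lemma 4.** *For $1\le t\le t_1$,*

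$$\|w^t-w^0\|\le\frac{5\lambda_t}\kappa\le a_*,\quad\|V^t-V^0\|\le m^{-1/2},\quad\|U^t-U^0\|\le a_*,\quad\mathcal L_S(f_{\theta^t})\le\frac{6\lambda_t^2}{T_t}.$$

*If also $\lambda_t\ge30\zeta$, then $q(\theta^t)\ge\lambda_t/3$. In particular, $q(\theta^{t_1})\ge q_*/16$.*

*Proof.* **Estimates near initialization.** Let $\Omega$ be the product of the balls of radii $a_*,m^{-1/2},a_*$ around $w^0,V^0,U^0$. On $\Omega$ we have $\|w\|\le3$, $\ \|V\|,\|U\|\le3\sqrt m$ and $\|\phi_\theta\|\le F:=4R\sqrt{m/d}$. Note that $\eta F^2\le0.08$. By (1) and Lemma 1,

$$\|\phi_\theta-\phi_{\theta^0}\|\le Rm^{-1/2}+6R^3\sqrt m\,a_*\le\kappa/2,\qquad|(w^0)^\top\phi_\theta|\le2\xi.$$

In particular, $\psi^\top g_w^s\ge\kappa/2$ whenever $\theta^s\in\Omega$.

By Lemma 1(c), the gradient of $z\mapsto w^\top\sigma(Vz)$ has norm at most $3a_*\sqrt m+C\sqrt d\Lambda^{3/2}\le4a_*\sqrt m$. So on $\Omega$, each $u_n$ is $0.12\kappa$-Lipschitz in $U$, $3R$-Lipschitz in $V$, and $0.13\kappa$-Lipschitz in $(V,U)$. The corresponding blocks of $g^s$ obey the same bounds.

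**The iterates stay in $\Omega$.** Suppose $\theta^s\in\Omega$ for all $s<t$, where $t\le t_1$. Write $\widehat L_s=\mathcal L_S(f_{\theta^s})$ and $w^\star=w^0+2\lambda_t\psi/\kappa$. With the features of any such $\theta^s$, the vector $w^\star$ has all margins at least $\log(1+T_t)$, and hence loss at most $1/T_t$.

The loss is convex in $w$, and $h_s\le\eta\min(1,\widehat L_s)$ gives $h_s^2F^2\le\eta\widehat L_s$. Therefore

$$\|w^{s+1}-w^\star\|^2\le\|w^s-w^\star\|^2-\eta\widehat L_s+2\eta/T_t.$$

Summing over $s<t$ yields

$$\|w^t-w^\star\|^2+\eta\sum_{s<t}\widehat L_s\le6\lambda_t^2/\kappa^2.\tag{6}$$

Thus $\|w^t-w^0\|\le5\lambda_t/\kappa\le a_*$. Taking the inner product with $\psi$ gives $\sum_{s<t}h_s\le2a_*/\kappa$. It follows that $\|V^t-V^0\|\le6Ra_*/\kappa\le m^{-1/2}$ and $\|U^t-U^0\|\le0.24a_*$, so $\theta^t\in\Omega$.

**The loss decreases.** Fix $s<t_1$, and write $h=h_s$, $g_w=g_w^s$ and $\Delta_n=u_n(\theta^{s+1})-u_n(\theta^s)$. Then

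$$\big|\Delta_n-hy_n\phi_{\theta^s}(X_n)^\top g_w\big|\le h(0.13\kappa)^2\le0.07h\|g_w\|^2,$$

so $|\Delta_n|\le2hF\|g_w\|\le1$. For $|x|\le1$ the logistic loss satisfies $\ell(u+x)\le\ell(u)+|\ell'(u)|(x^2-x)$. Hence

$$\widehat L_{s+1}-\widehat L_s\le\frac{h^2}\eta\|g_w\|^2(4hF^2-0.93)\le0.$$

Together with (6), this gives $\widehat L_t\le6\lambda_t^2/T_t$.

**The margin.** If $\lambda_t\ge30\zeta$, then $N\widehat L_t\le12\lambda_t^2e^{\zeta-\lambda_t}\le e^{-\lambda_t/2}$. All $u_n$ are then positive, so $e^{-u_n}\le2\ell(u_n)$ and $q(\theta^t)\ge\lambda_t/3$. Finally, $\lambda_{t+1}-\lambda_t\le1$ and (5) give $\lambda_{t_1}\ge q_*/5-1\ge30\zeta$, which proves the last claim. $\square$

After time $t_1$, single steps need not decrease the loss. The next lemma, proved in Appendix B, gives an approximate ascent inequality for $q$ over an epoch of many steps.

**Lemma 5.** *There is an absolute constant $C_2$ with the following property. Let $\theta=\theta^t=(w,V,U)$ satisfy $q:=q(\theta)\ge C_2$ and $m,R,\|\theta\|\le q^6$. Put*

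$$\xi_V=\sup_{\|z\|\le R}|(w^0)^\top\sigma(Vz)|,\quad G=\frac{R^3\|w\|\|V\|\|U\|}{\sqrt m},\quad\epsilon=\frac{C_2\Lambda}q\mathbf 1\{\log q\le C_2\Lambda\}.$$

*Then there is $t'>t$ such that, with $\tau=\sum_{t\le s<t'}h_s$ and $\Delta$ denoting increments from $t$ to $t'$:*

*(a) $\|\theta^s-\theta\|\le1/q$ and $|q(\theta^s)-q|\le1$ for $t\le s\le t'$.*

*(b) $\|\Delta w\|\le R(\|V\|+1)\tau$ and $\|\Delta V\|\le R(\|w\|+1)\tau$.*

*(c) $\|\Delta w\|\,\|w-w^0\|\ge(q-\xi_V)\tau$ and $\|\Delta V\|\,\|V\|\ge q\tau$.*

*(d) The smoothed margin satisfies*

$$q\,\Delta\log q\ge\frac{\|\Delta w\|^2+\|\Delta V\|^2+\frac12\|\Delta U\|^2}\tau-\tau\Big(4\epsilon R^2\|w\|^2+2\epsilon^2G^2+\frac1q\Big).$$

The large attention sensitivity $G$ enters only through $\epsilon^2G^2$, and $\epsilon$ vanishes once $q$ is large. These two facts make the errors summable over infinite time.

**Lemma 6.** *There are times $t_1<t_2<\cdots$ and numbers $a_k,b_k\to\infty$ such that, with $q_k=q(\theta^{t_k})\ge4$, every $t\in[t_k,t_{k+1}]$ satisfies*

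$$\min_nu_n(\theta^t)\ge q_k\ge\frac{\gamma Ra_kb_k}{150},\quad\|w^t-w^0\|\le2a_k,\quad\|V^t\|\le2b_k,\quad R\|V^t-V^0\|\le\frac{q_k}8.$$

*Proof.* We obtain $t_{k+1}$ from $t_k$ by Lemma 5. Set $a_1=a_*$ and $b_1=3\sqrt m$, and in each epoch increase them by $\Delta a=\|\Delta w\|$ and $\Delta b=\|\Delta V\|$. At the start of an epoch, then, $\|w-w^0\|\le a$ and $\|V\|\le b$. The potential is

$$\Gamma=\frac q{Rab}.$$

We prove by induction that, at the start of every epoch,

$$\Gamma\ge\frac\gamma{150},\qquad\|U\|\le3\sqrt m+\sqrt{2\Lambda}\,a,\qquad R\|V-V^0\|\le\frac q{10}.\tag{7}$$

Lemma 4 gives (7) at $t_1$, with $\Gamma_1\ge\gamma/48$. Assume (7) at $t_1,\dots,t_k$. We omit the epoch index where possible.

**Step 1: Lemma 5 applies.** By (7),

$$q\ge\frac{q_*}{50}\cdot\frac a{a_*}\cdot\frac b{b_1}.\tag{8}$$

With (5), this gives $q\ge\max\{C_2,m^{1/6},R,\Lambda,a,1/a_*,4\xi\}$ and $b\le\sqrt m\,q\le q^4$. Hence $\|\theta\|\le q^6$, and Lemma 5 applies. Part (a) gives $\Delta a\le a$ and $\Delta b\le b$. Also $\xi_V\le\xi+2R\|V-V^0\|\le q/2$, so part (c) gives

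$$q\tau\le2a\,\Delta a,\qquad q\tau\le b\,\Delta b.\tag{9}$$

**Step 2: comparing $a$ and $b$.** Part (b) gives $\Delta a\le2Rb\tau$ and $\Delta b\le R(a+3)\tau$. By (9) and $\Gamma\gtrsim\gamma$,

$$a\,\Delta a\lesssim b\,\Delta b/\gamma,\qquad b\,\Delta b\lesssim(a+1)\Delta a/\gamma.$$

Summing shows that, at all of $t_1,\dots,t_{k+1}$,

$$b^2\gtrsim m+\gamma a^2,\qquad b^2-b_1^2\lesssim a(a+1)/\gamma.\tag{10}$$

We also have $\|V-V^0\|\le m^{-1/2}+b-b_1$. So at any of these times at which $\Gamma\ge\gamma/150$,

$$\frac{R\|V-V^0\|}q\le\frac1q+C\Psi(a),\qquad\Psi(a):=\frac{a+1}{\gamma^2(m+\gamma a^2)}\lesssim C_0^{-1/2}.\tag{11}$$

**Step 3: the change in the potential.** Divide part (d) by $q$, and use part (c), (9) and $\log(1+x)\le x$. This gives

$$\Delta\log\Gamma\ge\frac{\|\Delta U\|^2}{2q\tau}-E\,\frac{\Delta a}a,\qquad E=\frac{\xi_V}q+\frac{2a^2}{q^2}\Big(4\epsilon R^2\|w\|^2+2\epsilon^2G^2+\frac1q\Big).\tag{12}$$

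We bound $E$ using $a/q\lesssim1/(\gamma Rb)$ and $\|w\|\le a+2$.

- By (5), (8) and (11), the first and last terms are $\lesssim\xi/q+\Psi(a)\lesssim C_0^{-1/2}a_*/a+\Psi(a)$.
- By (8), $\epsilon(a+1)\lesssim\Lambda/q_*\le1$. The term linear in $\epsilon$ is therefore $\lesssim(a+1)/(\gamma^2b^2)\lesssim\Psi(a)$.
- The term with $G$ is $\lesssim\epsilon^2R^4\gamma^{-2}(a+1)^2(m+\Lambda a^2)/m$. For $a\le1$ this is $\lesssim\Lambda^2R^4/(\gamma q)^2\lesssim C_0^{-1}a_*/a$. For $a>1$, (10) gives $m+\Lambda a^2\lesssim\Lambda b^2/\gamma$, so it is $\lesssim\Lambda^3R^2/(\gamma^5m)\le1/(C_0\Lambda)$. It vanishes for $a>e^{C_2\Lambda}$, since $q\ge a$.

Thus $E\lesssim\bar E(a)$, where

$$\bar E(a)=\frac{a_*}{\sqrt{C_0}\,a}+\Psi(a)+\frac{\mathbf 1\{a\le e^{C_2\Lambda}\}}{C_0\Lambda}.$$

The function $\bar E(a)/a$ is nonincreasing. Using $\Delta a\le a$ and $\log(2/a_*)\le\Lambda$, we obtain

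$$\sum_{j\le k}E_j\frac{\Delta a_j}{a_j}\lesssim\int_{a_*/2}^\infty\bar E(a)\frac{da}a\lesssim\frac1{\sqrt{C_0}}+\frac\Lambda{\gamma^2m}+\frac1{\gamma^{5/2}\sqrt m}\lesssim\frac1{\sqrt{C_0}}.$$

For large $C_0$ this sum is at most $1$. Summing (12) then gives

$$\sum_{j\le k}\frac{\|\Delta U_j\|^2}{2q_j\tau_j}\le1+\log\frac{\Gamma_{k+1}}{\Gamma_1}.\tag{13}$$

**Step 4: closing the induction.** The left side of (13) is nonnegative, so $\Gamma_{k+1}\ge\Gamma_1/e\ge\gamma/150$. The third part of (7) follows from (11).

For the second part, $q\le R\|w\|\|V\|$ gives $\Gamma_{k+1}\le1+2/a_*$. The right side of (13) is therefore at most $\log m\le\Lambda$. By (9), $\sum_{j\le k}q_j\tau_j\le a_{k+1}^2$. Cauchy–Schwarz now gives $\sum_{j\le k}\|\Delta U_j\|\le\sqrt{2\Lambda}\,a_{k+1}$, which completes the induction. The stated bounds inside each epoch follow from (7) and Lemma 5(a).

If $a_k$ were bounded, then (7) and (10) would bound all iterates, and $h_t$ would be bounded below. This contradicts $\sum_{j\le k}q_j\tau_j\le a_{k+1}^2$. So $a_k\to\infty$, and $b_k\to\infty$ by (10). $\square$

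### 4.4 Main result

We now combine the covering bound with the two phases of training.

**Theorem 7.** *There are absolute constants $C_0$ and $C$ such that the following holds with probability at least $1-2\delta$ over the initialization and the sample. Whenever Assumption 3 holds with margin $\mu$, and*

$$m\ge C_0\frac{R^6d^3}{\mu^6}\log^4\frac{2Nd_sm}\delta,\qquad\eta=\bar\eta\,\frac d{R^2m},\quad0<\bar\eta\le\frac1{200},$$

*the iterates of gradient descent satisfy, **for all $t\ge1$ simultaneously**,*

$$\boxed{\ \mathcal L_{\mathcal D}(f_{\theta^t})\le C\left(\frac{\zeta^2}{\mu^2\bar\eta\,t}+\frac{\zeta^2\,d\log^2(2N)}{\mu^2N}+\frac{d^2\log(2Nd_s)}N\right)\ }$$

*where $\zeta\lesssim R\sqrt{\log(2/\delta)}+\log N$. Moreover, $\mathcal L_S(f_{\theta^t})\to0$, $\|w^t\|\to\infty$ and $\|V^t\|\to\infty$.*

*Proof.* We may assume $m\ge C_0d^3\Lambda^4$, since otherwise no $\mu$ meets the hypothesis. Condition on an initialization satisfying Lemma 1. Apply (3) with confidence $\delta/N$ to $\mathcal F_B$ for every integer $B\in[\xi\sqrt d,N]$.

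Take $B=\lceil2400\zeta/\gamma\rceil\ge\xi\sqrt d$. If $B>N$, the displayed bound is trivial. Otherwise define a scale $\rho_t\ge1$ by

$$\rho_t=\begin{cases}1&t\le t_1,\ \lambda_t<30\zeta,\\ \lambda_t/12&t\le t_1,\ \lambda_t\ge30\zeta,\\ q_k/4&t_k<t\le t_{k+1}.\end{cases}$$

In all three cases, Lemmas 4 and 6 give

$$R\|w^t-w^0\|\|V^t\|\le B\rho_t,\qquad2R\|V^t-V^0\|\le\rho_t.\tag{14}$$

In the first case, the fraction of examples with $u_n(\theta^t)<4\rho_t$ is at most $\mathcal L_S(f_{\theta^t})/\ell(4)\lesssim\zeta^2/T_t$. In the other two cases it is zero.

Let $\tilde f$ have the attention matrix of $\theta^t$, with $\beta=1/\rho_t$ and $H(z)=(w^t-w^0)^\top\sigma(V^tz)/\rho_t$. The first part of (14) shows that $\tilde f\in\mathcal F_B$. The difference $f_{\theta^t}-\rho_t\tilde f$ is an average of the terms $(w^0)^\top(\sigma(V^tz_i)-\sigma(V^0z_i))$. By the second part of (14), $|f_{\theta^t}/\rho_t-\tilde f|\le1$ on every input.

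Consequently, $yf_{\theta^t}<1$ implies $y\tilde f<2$, and $y\tilde f<3$ implies $yf_{\theta^t}<4\rho_t$. By (3) and Lemma 2,

$$\mathcal L_{\mathcal D}(f_{\theta^t})\lesssim\frac{\zeta^2}{T_t}+\frac{B^2\log^2(2N)+d^2\log(2Nd_s)+\log(4N/\delta)}N.$$

The bound follows from $T_t=\mu^2\bar\eta t$, $B^2\lesssim\zeta^2d/\mu^2$ and $\log(4N/\delta)\lesssim\zeta^2$.

Since $q_k\to\infty$, the empirical loss tends to zero. In epoch $k$ we have $\|w^t\|\|V^t\|\ge\gamma a_kb_k/150$, while $\|w^t\|\le2a_k+2$ and $\|V^t\|\le2b_k$. Both norms therefore diverge. $\square$

### 4.5 Discussion

**Comparison with the bounded-drift theorem.** Both results use the same architecture, the same initialization and full-batch gradient descent.

| | Mwigo & Dasgupta, Theorem 5 | Theorem 7 |
|---|---|---|
| Parameter drift | bounded | unrestricted, and divergent |
| Initial features | large least singular value | separate the given labels |
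| Width | $\widetilde\Omega(N^3)$ | $\widetilde\Omega(R^6d^3/\mu^6)$ |
| Explicit rate in $N$ | $N^{-1/2}$ | $N^{-1}$, up to logarithms |
| Width in the capacity term | at least $d_m^2$ | none |
| Sequence length in the capacity term | polynomial | logarithmic, for bounded tokens |

Whenever our bound is below one, $R^2d/\mu^2\le N$. Our width requirement then never exceeds $\widetilde O(N^3)$.

**When the assumption holds.** Under the usual separability condition for the infinite-width features, $\mu$ does not decay with $N$ or $m$. Both propositions below are proved in Appendix C.

**Proposition 8.** *Fix the initial attention matrix $A^0$, and let $v\sim\mathcal N(0,I_d)$. Suppose a function $\bar\psi$ with $\mathbb E\bar\psi(v)^2\le1$ satisfies*

$$y\,\mathbb E_v\Big[\bar\psi(v)\frac1{d_s}\sum_i\sigma\big(v^\top z_i(X;A^0)\big)\Big]\ge8\mu R\qquad\mathcal D\text{-almost surely}.$$

*Under (4), Assumption 3 then holds with probability at least $1-\delta$.*

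**Dependence on the token dimension.** Late training can damage a good early predictor, as Lyu et al. (2024) and Montanari & Urbani (2025) show in other settings. An example of this kind shows that our term $d/N$ cannot be removed.

**Proposition 9.** *Let $R=1$, $d\ge2$, $\mu=1/300$ and $\delta=1/20$. For every $N$ and $d_s$ there is a distribution with the following property. For any $m,\eta$ satisfying (4), with probability at least $3/4$, Assumption 3 holds and*

$$\liminf_{t\to\infty}\mathbb P\big(yf_{\theta^t}(X)<0\big)\ge\tfrac1{80}\min\{1,d/N\}.$$

## 5 Limitations

**Labels and loss.** We treat separable binary classification with the logistic training loss. The theorem of Mwigo & Dasgupta is stated for real labels, and we prove nothing here about regression or label noise.

**Token dimension.** The bound is useful only when $N\gg d^2$. It does not cover their simplification $d=d_m$. Proposition 9 matches the term $d/N$ at constant margin up to logarithms, but we do not know whether gradient descent attains the term $d^2/N$.

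**Feature learning and depth.** The guarantee is expressed through the margin of the initial features. It survives unlimited further training, but does not measure any benefit of that training. We treat one layer, and have not optimized the exponents in the width.

## 6 Conclusion

For separable classification, a true-loss bound for the shallow Transformer does not need bounded drift. Constant-step gradient descent keeps a constant fraction of its early normalized margin for all time, and unrestricted attention costs only $\widetilde O(d^2)$ in capacity. Together these facts give a fast rate that is uniform in width and training time.

## A Proof of Lemma 1

The probabilistic tools below are in Vershynin (2018). Each of the finitely many events is given a fixed fraction of the failure probability $\delta$. Part (a) is the standard concentration of Gaussian norms and singular values.

For (b), condition on $V^0$ with $\|V^0\|\le2\sqrt m$. On the ball of radius $R$, $H_0$ is a centered Gaussian process with variance at most $4R^2$. Its increments are dominated by those of $(w^0)^\top V^0z$. The Sudakov–Fernique inequality bounds its expected supremum by $2R$. Symmetry and Gaussian concentration give $|H_0|\le\xi$.

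Next consider the Gaussian process

$$\sum_jw_j^0\mathbf 1\{\langle v_j^0,z\rangle>0\}\langle v_j^0,e\rangle,\qquad z\in\mathbb R^d,\ \|e\|=1.$$

Its variance is at most $4$. Cover $e$ on the sphere, and cover the halfspaces in $L^2$ of the measure with masses $\|v_j^0\|^2/m$ at the points $v_j^0$. Halfspaces have VC dimension $O(d)$, so the index set has covering numbers at most $(C/\varepsilon)^{Cd}$. Dudley's inequality and concentration bound the supremum by $C\sqrt{d+\log(2/\delta)}$. This bounds $\|\nabla H_0\|$, which completes (b) and proves (c) for $V=V^0$.

For general $V$ in (c), we may take $\|z\|=1$. Replacing $v_j$ by $v_j^0$ outside the indicator costs at most $2m^{-1/2}$. An indicator can change only if $|\langle v_j^0,z\rangle|\le m^{-1/2}$. These slabs have VC dimension $O(d)$ and Gaussian measure at most $\sqrt{d/m}$. Uniform convergence shows that each contains at most $C\sqrt{m(d+\Lambda)}$ rows. Since $\max_j|w_j^0|\|v_j^0\|\lesssim\Lambda/\sqrt m$, these rows contribute at most $C\sqrt d\,\Lambda^{3/2}$. $\square$

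## B Proof of Lemma 5

We first cut time into intervals on which almost every ReLU either stays away from its kink, or begins and ends near it. Write $\Delta_J$ for the increment over an interval $J$.

**Lemma 10.** *Let $\alpha_1,\dots,\alpha_M$ be $L$-Lipschitz functions on a compact interval $I$, let $\omega$ be a probability measure on $[M]$, and let $K\ge1$ and $r\ge2$ be integers. Put $\epsilon_0=K^{-1}\mathbf 1\{K\le M\}$ and*

$$\mathcal A(J)=\big\{k:\min_J|\alpha_k|\le L|I|r^{-K}\big\}.$$

*Then $I$ can be cut into finitely many intervals $J$, with sets $\mathcal E_J\subset[M]$ and numbers $\beta_J\ge0$, such that*

$$\omega(\mathcal E_J)\le2\epsilon_0,\qquad|\Delta_J\alpha_k|\le\beta_J\ \text{ for }k\in\mathcal A(J)\setminus\mathcal E_J,\qquad\sum_J\beta_J\le\frac{4KL|I|}r.$$

*Proof.* Start from $I$ at depth zero. Split the current interval $I'$ into $r$ equal children. Call a child $I''$ *full* if $\omega(\mathcal A(I')\setminus\mathcal A(I''))\le\epsilon_0$. If there is a full child, merge all children from the first full one to the last full one into a single interval $J$. Recurse on the remaining children, none of which is full.

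Each descent removes mass greater than $\epsilon_0$ from $\mathcal A$, and in particular removes at least one index. Depth $K$ is therefore never reached.

For a merged interval $J$, let $\mathcal E_J$ contain the indices of $\mathcal A(I')$ that are absent from $\mathcal A$ of the first or the last full child. Then $\omega(\mathcal E_J)\le2\epsilon_0$. Since $|I'|/r\ge|I|r^{-K}$, every other $k\in\mathcal A(J)$ has $|\alpha_k|\le2L|I'|/r$ at both endpoints of $J$. Take $\beta_J=4L|I'|/r$. At each of the at most $K$ depths, the intervals $I'$ have disjoint interiors, which gives the bound on the sum. $\square$

We turn to Lemma 5. Write $O_q(x)$ for a quantity of norm at most $q^Cx$, with $C$ absolute. We choose an absolute constant $D$ much larger than these exponents, and then take $C_2$ large in terms of $D$.

For $k=(n,i,j)$, let $\alpha_k=v_j^\top z_i(X_n;A)$. There are $M=Nd_sm$ such preactivations. By (1), on the unit ball around $\theta$ their first two derivatives are $O_q(1)$. The same holds for the update directions, and for the Lipschitz constants of the features, of each $u_n$ and of $q(\cdot)$.

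**Parts (a) and (b).** Let $t'$ be the first time at which $\tau\ge q^{-D}$. If $q(\theta^s)\ge q-1$, then $h_s\le e^{-q}\le q^{-D}$. By induction, up to time $t'$ the elapsed duration is at most $2q^{-D}$, and both $\theta^s-\theta$ and $q(\theta^s)-q$ are $O_q(q^{-D})$. The time $t'$ is finite because $h_s$ is bounded below on bounded sets. This proves (a). Part (b) follows from $\|g_w^s\|\le R\|V^s\|$ and $\|g_V^s\|\le R\|w^s\|$.

**Part (c).** Homogeneity in $V$ gives $\langle g_V^s,V^s\rangle=\sum_np_n^su_n(\theta^s)$. Hence $\langle g_V^s,V\rangle\ge q+1-O_q(\tau)\ge q$. Linearity in $w$ gives, in the same way, $\langle g_w^s,w-w^0\rangle\ge q-\xi_V$. Multiply by $h_s$, sum, and apply Cauchy–Schwarz.

**Part (d): freezing the smooth factors.** Interpolate the iterates linearly on $I=[0,\tau]$, giving step $s$ duration $h_s$ and velocity $g^s$. Let $\pi$ be the probability vector proportional to $e^{-u_n(\theta)}$. It is the gradient of $q$ in $(u_n)_n$ at $\theta$. Along the path, that gradient and $p^s$ are both within $O_q(\tau)$ of $\pi$ in $\ell_1$. For $p^s$ this uses $|\ell'(u)|=e^{-u}/(1+e^{-u})$ and $e^{-q}\le\tau$.

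Put $c_k=\pi_ny_nw_j/d_s$, so that $\sum_k|c_k|=O_q(1)$. Let $\bar g=\sum_n\pi_ny_n\phi_\theta(X_n)$, regarded as a vector in the $w$ block. Then

$$g^s=\bar g+\sum_kc_k\mathbf 1\{\alpha_k(\theta^s)>0\}\nabla\alpha_k(\theta)+O_q(\tau),$$

and for every interval $J\subset I$,

$$\Delta_Jq=\langle\bar g,\Delta_J\theta\rangle+\sum_kc_k\Delta_J\sigma(\alpha_k)+O_q(\tau|J|),$$

$$\Delta_J\alpha_k=\langle\nabla\alpha_k(\theta),\Delta_J\theta\rangle+O_q(\tau|J|).$$

Let $\chi_{k,J}\in[0,1]$ be the time average over $J$ of the indicator above. The average velocity on $J$ is $\Delta_J\theta/|J|$. Taking its inner product with $\Delta_J\theta$ and comparing the three displays gives

$$\Delta_Jq=\frac{\|\Delta_J\theta\|^2}{|J|}+\sum_kc_k\big(\Delta_J\sigma(\alpha_k)-\chi_{k,J}\Delta_J\alpha_k\big)+O_q(\tau|J|).\tag{15}$$

Each bracket is at most $|\Delta_J\alpha_k|$ in absolute value, since both of its terms lie between $0$ and $\Delta_J\alpha_k$.

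**Part (d): summing over the partition.** The preactivations are $L$-Lipschitz in time, with $L=O_q(1)$. Since $q>0$, neither $w$ nor $V$ is zero. Apply Lemma 10 with

$$r=\lceil q^D\rceil,\qquad K=\Big\lfloor\frac q{4D\log q}\Big\rfloor,\qquad\omega_k=\frac{\pi_n}{2d_s}\Big(\frac{w_j^2}{\|w\|^2}+\frac{\|v_j\|^2}{\|V\|^2}\Big).$$

If $K\le M$, then $\sqrt q\le q/\log q\le8DM$. In that case $\log q\le C_2\Lambda$ and $1/K\le C_2\Lambda/q$. Thus $\epsilon_0\le\epsilon$ in all cases. Moreover,

$$\tau r^{-K}\ge q^{-3DK}\ge e^{-q}\ge h_s.$$

The indices in (15) fall into three groups.

1. If $k\notin\mathcal A(J)$, then $|\alpha_k|>L\max_sh_s$ on $J$. So $\alpha_k$ has one sign on $J$ and at the start of every step meeting $J$. Its bracket is zero.
2. The indices in $\mathcal A(J)\setminus\mathcal E_J$ contribute, over all $J$, at most $\sum_k|c_k|\cdot4KL\tau/r=O_q(\tau^2)$.
3. For $k\in\mathcal E_J$, we use (1) and $\|\Delta_Jv_j\|\le R|w_j||J|+O_q(\tau|J|)$ to obtain
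$$|\Delta_J\alpha_k|\le R^2|w_j||J|+\|v_j\|\frac{R^3\|U\|}{\sqrt m}\|\Delta_JU\|+O_q(\tau|J|).$$

The weights satisfy $|c_k||w_j|\le2\|w\|^2\omega_k$ and $|c_k|\|v_j\|\le\|w\|\|V\|\omega_k$. Up to $O_q(\tau|J|)$, the third group therefore contributes at most

$$4\epsilon R^2\|w\|^2|J|+2\epsilon G\|\Delta_JU\|\le\big(4\epsilon R^2\|w\|^2+2\epsilon^2G^2\big)|J|+\frac{\|\Delta_JU\|^2}{2|J|}.$$

Sum (15) over $J$. By Cauchy–Schwarz, $\sum_J\|\Delta_Jx\|^2/|J|\ge\|\Delta x\|^2/\tau$ for each block $x\in\{w,V,U\}$. Hence

$$\Delta q\ge\frac{\|\Delta w\|^2+\|\Delta V\|^2+\frac12\|\Delta U\|^2}\tau-\tau\big(4\epsilon R^2\|w\|^2+2\epsilon^2G^2\big)-O_q(\tau^2).$$

Finally, $q\,\Delta\log q\ge\Delta q-(\Delta q)^2/q=\Delta q-O_q(\tau^2)$. Since $\tau\le2q^{-D}$, the total remainder is at most $\tau/q$. This proves (d). $\square$

## C Proofs of Propositions 8 and 9

*Proof of Proposition 8.* Put $\mu_0=8\mu$ and $Z(v,X)=d_s^{-1}\sum_i\sigma(v^\top z_i(X;A^0))$. As a function of $v$, $Z$ has $L^4$ norm at most $2R$ and sub-Gaussian norm at most $CR$. Set $\bar\psi$ to zero wherever $|\bar\psi|>16/\mu_0^2$. By the Hölder and Chebyshev inequalities, this lowers the margin by at most $\mu_0R/2$.

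Let $\psi'_j=\bar\psi(\sqrt d\,v_j^0)$. The Hoeffding and Bernstein inequalities give

$$\|\psi'\|\le2\sqrt m,\qquad y_n\psi'^\top\phi_{\theta^0}(X_n)\ge\frac{m\mu_0R}{4\sqrt d}\quad\text{for all }n,$$

except with probability $(N+1)e^{-m\mu_0^6/C}\le\delta$. Take $\psi=\psi'/\|\psi'\|$. $\square$

*Proof of Proposition 9.* Let $X^{(1)}$ have all tokens equal to $e_1$, with label $-1$. For $2\le l\le d$, let $X^{(l)}$ have all tokens equal to $(e_1+e_l)/\sqrt2$, with label $+1$. Give each positive input probability $1/(20\max\{N,d\})$, and give the remaining mass to $X^{(1)}$. On these inputs, $z_i$ equals the common token.

Take $\bar\psi(v)=(1-\langle v,e_1\rangle)/\sqrt2$. For unit $z$,

$$\mathbb E\big[\bar\psi(v)\sigma(v^\top z)\big]=\frac1{\sqrt2}\Big(\frac1{\sqrt{2\pi}}-\frac{\langle z,e_1\rangle}2\Big).$$

This is below $-0.07$ on the negative input and above $0.03$ on the positive ones, so Proposition 8 applies.

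The sample contains $X^{(1)}$ with probability at least $0.95$. By Markov's inequality, it contains at most half of the positive inputs with probability at least $0.9$. These two events, Lemma 1 and Assumption 3 hold together with probability at least $3/4$.

If $X^{(l)}$ is unseen, column $l$ of $V$ is never updated. Hence

$$\sqrt2\,f_{\theta^t}(X^{(l)})=(w^t)^\top\sigma(V^te_1+V^0e_l)\le f_{\theta^t}(X^{(1)})+2\sqrt m\,\|w^t\|.$$

In epoch $k$, Lemma 6 bounds the right side by $-\gamma a_kb_k/150+4\sqrt m\,(a_k+1)$, which tends to $-\infty$. Every unseen positive input is thus eventually misclassified. Their total probability is at least $(d-1)/(40\max\{N,d\})\ge\frac1{80}\min\{1,d/N\}$. $\square$
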